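\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\eps}{\varepsilon}

\title{Audit-and-Sample:\\ Truthful Online Fair Allocation for Submodular Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We allocate $m$ indivisible goods, without payments, to $n$ strategic agents who arrive online. The number of agents is known, and their private valuations are fixed by an oblivious adversary. Chawla, Huang, Kulkarni, Mehta and Shahkar showed that, with constant probability, all submodular agents can receive a constant fraction of their maximin share (MMS). Their algorithm is not truthful.

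We show that such a guarantee is compatible with \emph{universal truthfulness}: no agent gains by lying, even if she knows every coin toss. For monotone submodular valuations and every sufficiently small $c>0$, our online mechanism gives all agents $c$-MMS simultaneously with probability $1-O(c^2\log^4(1/c))$, for all $n$ and $m$. It runs in time polynomial in $n$, $m$ and $1/c$, and only asks agents to rank bundles. To our knowledge, no universally truthful mechanism achieving constant MMS with constant probability was known, even offline and for additive valuations.

We also prove two lower bounds for universally truthful online mechanisms. The failure probability must be $\Omega(c^2\log(1/c))$, already for two binary additive agents. For XOS valuations, the best approximation at any fixed success probability in $(0,1)$ is $\Theta(1/n)$, whereas $\Omega(1/\log n)$ is achievable without truthfulness.
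\end{abstract}

\section{Introduction}

A relief center that hands out supplies to arriving recipients faces two kinds of uncertainty. It does not know what later recipients will need, and it cannot verify what the current recipient says. If exaggeration pays, then the best bundles go to those who understand the rules best. We ask whether both difficulties can be overcome at once.

There are $m$ indivisible goods and $n$ agents. Each agent arrives, reports a valuation, and leaves with a bundle that cannot be taken back. Fairness is measured by the \emph{maximin share} \cite{Bud11},
\[
\MMS(v)=\max_{(P_1,\dots,P_n)}\ \min_{k\in[n]} v(P_k),
\]
where the maximum is over partitions of the goods. An allocation is $c$-MMS if every agent $i$ receives value at least $c\cdot\MMS(v_i)$.

Chawla, Huang, Kulkarni, Mehta and Shahkar \cite{CHKMS26} overcame the first difficulty. Against an oblivious adversary, their Single-or-Sample algorithm gives all submodular agents $1/24$-MMS with probability $0.423$. An honest agent keeps her guarantee whatever the others do. Honesty is not her best strategy, however: an agent who is handed a single good may prefer the sample she would get by hiding its value.

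The second difficulty is serious even offline. For two additive agents, a deterministic truthful mechanism that allocates all goods cannot guarantee more than $1/\lfloor m/2\rfloor$ of the MMS \cite{ABCM17}. A \emph{universally truthful} mechanism is a distribution over deterministic truthful mechanisms, so it inherits this bound if fairness must hold in every realization. The literature has therefore moved to truthfulness in expectation \cite{BT25,BFM26,MTW26}, which relies on agents being risk neutral and ignorant of the coins. In the online setting, a small probability of unfairness is unavoidable in any case \cite{CHKMS26}. This suggests the following question.
\begin{center}
\begin{minipage}{0.8\textwidth}\itshape
If fairness may fail with small constant probability, can a universally truthful mechanism give every agent a constant fraction of her MMS? Can it do so online?
\end{minipage}
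\end{center}

We answer both questions positively for submodular valuations. Our main result, Theorem~\ref{thm:main}, is {\bf a universally truthful online mechanism that is $c$-MMS with probability $1-O(c^2\log^4(1/c))$} for every sufficiently small $c$. In particular, it achieves constant MMS with probability $0.99$. We have not optimized the constant, and it is far smaller than $1/24$.

The tradeoff is optimal up to the power of the logarithm, and at least one logarithmic factor is necessary (Theorem~\ref{thm:log}). This factor is a real cost of truthfulness, since for additive valuations a non-truthful algorithm fails with probability $O(c^2)$ \cite{LWW26}. For XOS valuations the cost is much larger: the optimal ratio is $\Theta(1/n)$ (Theorem~\ref{thm:xos}). Table~\ref{tab:res} summarizes these results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
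\hline
\textbf{Valuations}&\textbf{Quantity}&\textbf{Achievable}&\textbf{Limit}\\
\hline\hline
Additive, submodular&Failure probability for $c$-MMS&$O(c^2\log^4\frac1c)$&$\Omega(c^2\log\frac1c)$\\
\hline
XOS&Ratio at fixed success probability&$\Omega(1/n)$&$O(1/n)$\\
\hline
\end{tabular}
\caption{Our bounds for universally truthful online mechanisms against an oblivious adversary. The first row is for sufficiently small $c$, in the worst case over $n$ and $m$.}
\label{tab:res}
\end{table}

The mechanism has three further properties. It never computes or estimates an MMS value, and needs only a ranking of polynomially many bundles from each agent. An honest agent's guarantee survives arbitrary reports by the others, even reports that depend on earlier rounds. Finally, for the $1$-out-of-$(n+O(\log^2n))$ share, it gives all submodular agents a constant approximation with probability $1-1/n$.

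\subsection{Technical Overview}

A truthful online mechanism shows each agent a menu that does not depend on her own report, and gives her the option she likes best. Following \cite{CHKMS26}, let $N$ be $n$ minus the number of agents who have taken a single good. The natural menu contains every remaining single good, together with a few random samples that include each good with probability $\Theta(c/N)$. The discussion below is informal.

\paragraph{Adverse selection.}
Suppose all agents want the same $n$ goods. An agent strictly prefers a sample to a single exactly when the sample contains two of these goods. This happens with probability $\Theta(c^2)$ in each round, and one occurrence leaves some agent with nothing. The samples that are offered are mostly harmless, but the samples that are accepted are not.

\paragraph{Balancing what is accepted.}
We draw samples from a large fixed catalog. Once an agent has reported, we can compute the probability with which she would have taken each catalog entry. We add this probability to the entry's \emph{load}, and offer later agents only entries from the less loaded half. Accepted samples then behave like unbiased ones, up to a constant factor and a one-time start-up cost.

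\paragraph{The cost of changing scale.}
Whenever $N$ halves, the samples must double in size, and the start-up cost is paid again. These costs add up over $\log n$ phases. They are dangerous for an agent who has no \emph{slack}, meaning that nearly every earlier agent took one of her $n$ valuable goods. To protect her, we must keep those goods out of the samples before she has told us what they are.

\paragraph{Audits.}
Occasionally we \emph{audit} an agent by withholding most singles at random. We mark the goods that she ranks above the option she receives, and withhold marked goods from later audits. To compensate, later audits offer larger samples. Now consider any future agent. If many marked goods are not valuable to her, then some audited agents took such goods, and she has gained slack. Otherwise, by the time almost $N$ goods are marked, they include almost all of her remaining valuable goods. We exclude the marked goods from the regular samples of the next phase, which makes that phase almost free for her. Audits are rare, so their own start-up costs are negligible. A single exponential supermartingale then charges the damage from all samples to the agent's slack.

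\paragraph{Organization.}
Section~\ref{sec:prelim} gives the model, the lower bound on the failure probability, and our tools. Section~\ref{sec:warm} analyzes one balanced sampler, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:add} gives high-probability variants, and Section~\ref{sec:xos} treats XOS valuations. Sections~\ref{sec:eff} and~\ref{sec:rel} cover implementation and related work.

\section{Preliminaries, a Basic Tradeoff, and Concentration Tools}\label{sec:prelim}

\subsection{Problem Setting}

A \emph{valuation} is a monotone function $v:2^{[m]}\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. It is \emph{submodular} if $v(A\cup\{e\})-v(A)$ is nonincreasing in $A$. It is \emph{XOS} if it is a maximum of nonnegative additive functions. An additive or XOS valuation is \emph{binary} if all coefficients are $0$ or $1$. For weights $(w_e)$ we write $w(A)=\sum_{e\in A}w_e$.

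An \emph{online mechanism} knows $n$ and $m$. In round $i$ it receives the report of agent $i$ and irrevocably gives her a set $A_i$ of unallocated goods. A deterministic mechanism is \emph{truthful} if reporting $v_i$ maximizes $v_i(A_i)$, whatever the other reports are. A randomized mechanism is \emph{universally truthful} if it is truthful for every outcome of its coins. It is \emph{$(\alpha,\pi)$-competitive} if, on every valuation profile fixed before the coins are tossed, truthful reports produce an $\alpha$-MMS allocation with probability at least $\pi$.

Fix the coins and the earlier reports. The \emph{menu} of agent $i$ is the family of bundles that she can obtain by some report. Truthfulness says exactly that she receives a most valuable bundle on her menu. We allow goods to remain unallocated. This is immaterial, because giving the last agent everything that remains preserves both truthfulness and fairness.

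\subsection{A Tradeoff for Truthful Mechanisms}

\begin{theorem}\label{thm:log}
Let $c\in(0,1]$ and $L=\lfloor1/c\rfloor+1$. For two agents with binary additive valuations over $8L$ goods, no universally truthful online mechanism is $\bigl(c,\,1-\frac{\ln L}{11L^2}\bigr)$-competitive.
\end{theorem}

\begin{proof}
Suppose the mechanism fails with probability at most $\delta=\ln L/(11L^2)$ on every instance. Join two goods by an edge if some bundle on the first agent's menu contains both. Let $H$ be the number of edges, which depends only on the coins.

If both agents value only the goods $e$ and $f$, and $ef$ is an edge, then the first agent takes both and the mechanism fails. So each pair is an edge with probability at most $\delta$, and $\E H\le32\delta L^2$.

Now let the first agent value exactly the goods in a uniformly random subset $T$. Hoeffding's inequality gives $\Pr[|T|<2L]\le e^{-L}$. If $|T|\ge2L$, her MMS is at least $L>1/c$, so the mechanism fails unless $T$ contains an edge. Decreasing events are positively correlated under a product measure \cite{Har60}. Hence, for fixed coins, $T$ contains no edge with probability at least $(3/4)^H\ge e^{-H/3}$. By Jensen's inequality,
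\[
\delta\ge e^{-11\delta L^2}-e^{-L}=\frac1L-e^{-L}\ge\frac1{2L},
\]
a contradiction.
\end{proof}

\subsection{Concentration Tools}

Besides the Chernoff bounds, we use three standard facts.
\begin{itemize}
\item \emph{Ville's inequality.} A nonnegative supermartingale that starts at $1$ ever reaches $e^z$ with probability at most $e^{-z}$.
\item \emph{The DKW inequality} \cite{Mas90}. The empirical distribution function of $M$ i.i.d.\ real variables is uniformly within $\eta$ of the true one, except with probability at most $2e^{-2M\eta^2}$.
\item If $B$ contains each good independently with probability $p$, then for weights $w'_e\in[0,1]$, a set $G$, and $\lambda\ge0$,
\begin{equation}\label{eq:mgf}
\E e^{\lambda w'(B\cap G)}\le\exp\bigl(pe^\lambda w'(G)\bigr).
\end{equation}
\end{itemize}
The next lemma uses the familiar differential inequality for the multilinear extension \cite{CCPV11}.

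\begin{lemma}\label{lem:random}
Let $u$ be a submodular valuation and $c>0$. Suppose $G$ contains $J$ disjoint sets, each of value at least $2c$. If $B$ contains each good independently with probability $p\ge3/J$, then $\Pr[u(B\cap G)\ge c]\ge0.9$.
\end{lemma}

\begin{proof}
The function $f(A)=\min\{u(A\cap G),2c\}$ is monotone and submodular. Let $F(p)=\E f(B)$. Applying submodularity to each of the $J$ sets gives
\[
F'(p)\ge\sum_e\E[f(B\cup\{e\})-f(B)]\ge J(2c-F(p)).
\]
Hence $\E[2c-f(B)]\le2ce^{-Jp}\le2ce^{-3}$. By Markov's inequality, $\Pr[f(B)<c]\le2e^{-3}<0.1$.
\end{proof}

\section{Warm-Up: Sampling Against Selective Agents}\label{sec:warm}

Fix parameters $0<\eps\le c\le10^{-4}$, and set
\[
\rho=2400c,\qquad \Lambda=\ln(1/\eps),\qquad D(r)=\Bigl\lceil2\log_2\frac{r+2}{\eps}\Bigr\rceil,
\]
\[
\eta=\Bigl\lceil\frac{2n^2D(n)}{\eps^2}\Bigr\rceil^{-1},\qquad
M=2\eta^{-2}\Bigl\lceil\ln\frac{4n^22^m}{\eps^2}\Bigr\rceil.
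\]
Both $M/2$ and $\eta M$ are integers.

\begin{definition}[Catalogs and samplers]\label{def:sampler}
The \emph{catalog of scale $V\in[n]$} consists of $M$ independent random sets $B_{V,1},\dots,B_{V,M}$. Each contains each good independently with probability $\rho/V$.

A \emph{sampler of scale $V$} keeps a load $\ell(\beta)$ for every index $\beta\in[M]$, initially zero. Its \emph{lower half} consists of the $M/2$ indices of smallest load, with ties broken by index. A \emph{draw on ground set $G$} picks $\beta$ uniformly from the lower half and offers $B_{V,\beta}\cap G$. Draws are independent.

After each round in which the sampler is current, $\ell(\beta)$ increases by the probability that the agent receives index $\beta$ from this sampler. This probability is over the coins of that round, given the past and her report.
\end{definition}

Loads record probabilities rather than outcomes. In particular, a current sampler is updated even if the coins of the round did not select it.

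In the following lemma, $X_\beta$ should be read as the damage that entry $\beta$ does to a future agent. Each accepted sample is given an allowance of $2+\nu$, and the right-hand side is the start-up cost.

\begin{lemma}[Balanced sampling]\label{lem:balance}
Suppose that in each round so far a sampler was used with conditional probability at most $\phi$, and for at most $D$ draws. Let $\lambda,\nu,X_1,\dots,X_M\ge0$ satisfy $\frac1M\sum_\beta e^{\lambda X_\beta}\le e^\nu$. Then, on every realization,
\[
\sum_\beta\ell(\beta)\bigl(e^{\lambda X_\beta-2-\nu}-1\bigr)\le\phi D\min\{1,\nu\}.
\]
\end{lemma}

\begin{proof}
Let $L=\sum_\beta\ell(\beta)$. A load increases only while its index is in the lower half, and then by at most $2\phi D/M$. Just before its last increase, $\ell(\beta)$ was at most each of $M/2$ other loads, and hence at most $2L/M$. Thus $\ell(\beta)\le2(L+\phi D)/M$ for all $\beta$. The sum in the lemma equals
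\[
e^{-2-\nu}\sum_\beta\ell(\beta)(e^{\lambda X_\beta}-1)-(1-e^{-2-\nu})L,
\]
which is at most $2e^{-2}(1-e^{-\nu})(L+\phi D)-(1-e^{-2})L$. The coefficient of $L$ is negative, and $1-e^{-\nu}\le\min\{1,\nu\}$.
\end{proof}

\section{Main Result: Truthful Constant MMS for Submodular Valuations}\label{sec:main}

\subsection{The mechanism and its guarantee}

Algorithm~\ref{alg} offers two kinds of options. A \emph{single} is labeled by a good, and a \emph{sample} is labeled by a sampler and an index. A sample counts as a sample even if it contains one good or none. The agent's report ranks all labeled options by value, with ties broken by a fixed order on labels.

The variable $r$ counts the samples taken, and $n-N$ counts the singles taken. The set $Z$ holds the goods \emph{marked} in the current phase, and $E$ holds those marked in the previous phase. Throughout, $U$ denotes the current value of $K-|Z|$.

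\begin{algorithm}[ht]
\caption{Audit-and-Sample}\label{alg}
\begin{algorithmic}[1]
\State Draw all catalogs; $R\gets[m]$; $N\gets n$; $r\gets0$; $Z\gets\emptyset$
\For{$i=1,\dots,n$}
 \If{$i=1$ or $N=\lfloor K/2\rfloor$}\Comment{a new phase}
  \State $K\gets N$; $\kappa\gets\lfloor K^{1/5}\rfloor$; $E\gets Z$; $Z\gets\emptyset$
  \State Retire all samplers and open a \emph{regular sampler} of scale $K$
 \EndIf
 \State Call the round \emph{active} if $\kappa\ge1/\eps$, $r<\kappa$ and $U\ge\kappa^4$
 \If{the round is active}
  \State Let $V$ be the largest power of two with $V\le U$
  \State Unless the current \emph{audit sampler} has scale $V$, replace it by a new one of scale $V$
 \EndIf
 \State Receive the report of agent $i$
 \State If the round is active, make it an \emph{audit} with probability $1/\kappa$
 \If{the round is an audit}
  \State Offer each good of $R\setminus Z$ as a single, independently with probability $\kappa^{-2}$
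  \State Offer $D(r)$ draws from the audit sampler on ground set $R\setminus Z$
 \Else
  \State Offer every good of $R$ as a single
  \State Offer $D(r)$ draws from the regular sampler on ground set $R\setminus E$
 \EndIf
 \State Allocate her highest-ranked offered option $A_i$; update the loads (Definition~\ref{def:sampler})
 \If{the round is an audit}
  \For{each $e\in R\setminus Z$ ranked at least as high as that option, best first}
   \State Add $e$ to $Z$ if $U\ge\kappa^4$
  \EndFor
 \ElsIf{the round is active and she took a single $e$}
  \State Add $e$ to $Z$
 \EndIf
 \State $R\gets R\setminus A_i$; if she took a single then $N\gets N-1$, and otherwise $r\gets r+1$
\EndFor
\end{algorithmic}
\end{algorithm}

We state the guarantee in a form that also serves for XOS valuations. For a submodular agent, take $u_j=v_j$.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} is universally truthful. There are absolute constants $c_0,C>0$ such that the following holds for all $n,m$ and all $c\in(0,c_0]$, with $\eps=c$.

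Fix in advance a set of \emph{target} agents. For each target $j$, fix her valuation $v_j$ and a submodular valuation $u_j\le v_j$. If the targets report truthfully, then with probability at least $1-Cc^2\ln^4(1/c)$,
\[
v_j(A_j)\ge c\cdot\MMS(u_j)\qquad\text{for all targets $j$ simultaneously.}
\]
The other agents may choose their reports as arbitrary functions of the earlier rounds.
\end{theorem}

\begin{corollary}
For submodular valuations and $\eps=c\le c_0$, Algorithm~\ref{alg} is universally truthful and $(c,\,1-Cc^2\ln^4(1/c))$-competitive.
\end{corollary}

\paragraph{Incentive properties.}
Once the coins are fixed, the options offered to agent $i$ depend only on earlier reports. She receives the best of them according to her report, and the loads and marks affect only later agents. This proves universal truthfulness.

\paragraph{Invariants.}
The successive values of $K$ are $n,\lfloor n/2\rfloor,\lfloor n/4\rfloor,\dots$, so sums of powers of $K$ or $\kappa$ over phases are bounded by geometric series. Call a phase \emph{long} if $\kappa\ge1/\eps$. In a long phase, $\kappa^5\le K\le2\kappa^5$. The following facts are immediate from the algorithm.
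\begin{itemize}
\item[(I1)] In round $i$, before the allocation, $N=(n-i+1)+r$ and $K/2<N\le K$. Hence only the last $K$ agents can arrive during or after a phase with parameter $K$. A phase that is followed by another has at least $K/2$ rounds.
\item[(I2)] $|Z|\le K$, and therefore $|E|\le2K+1\le3K$.
\item[(I3)] The active rounds form a prefix of the phase. Let $T_Z$ consist of $Z$ and the singles taken in earlier phases. Then $|T_Z|=n-U$. At the start of an active round, $T_Z$ contains every single taken so far.
\end{itemize}

\subsection{Analysis of a single agent}

\subsubsection{Weights, slack and damage}

Fix a target $j$. We may assume $\MMS(u_j)>0$, and we scale $u=u_j$ and $v_j$ by the same factor so that $\MMS(u)=1$. Let $P_1,\dots,P_n$ be an MMS partition for $u$.

Call a part \emph{large} if it contains a good $e$ with $u(\{e\})\ge c$. In each large part, designate one such good and give it weight $w_e=1$. Give the other goods of that part weight zero. Let $S$ be the set of designated goods.

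Call the other parts \emph{small}. In a small part $P_k$, order the goods arbitrarily. Let $w_e$ be the marginal value of $e$ given its predecessors, divided by $u(P_k)$. These are the supporting prices used in \cite{CHKMS26}. Every part now has weight one. By submodularity and $u(P_k)\ge1$,
\[
w_e<c\quad(e\notin S),\qquad w(Q)\le u(Q)\quad(Q\text{ contained in a small part}).
\]

Put $w'_e=\min\{1,2w_e\}$. At any moment, let $a$ be the number of singles taken so far that lie outside $S$. Let $b$ and $b'$ be the total $w$-weight and $w'$-weight of the goods taken in samples. We call $r+a$ the \emph{slack} and $b$ the \emph{damage}. We have
\begin{equation}\label{eq:double}
b'\ge b,\qquad\text{and}\qquad b>3/2\ \Longrightarrow\ b'\ge2.
\end{equation}
The implication is clear if at least two sampled goods have weight at least $1/2$, or if none does. If exactly one does, it contributes $1$ to $b'$, and the others contribute at least $2(b-1)>1$.

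\begin{lemma}[Surviving parts]\label{lem:parts}
For every set $T$ of goods, $w(R\setminus T)\le n-|T|+|T\setminus S|$.

Suppose further that $T$ contains every single taken so far, and that $b\le\frac34(y+r+a)$. Then at least $n-|T|-\frac67(y+r)$ parts have weight at least $1/8$ in $R\setminus T$.
\end{lemma}

\begin{proof}
The first claim follows from $w(R\setminus T)\le n-|T\cap S|$.

For the second, consider a part with weight less than $1/8$ in $R\setminus T$. Either it has a designated good in $T$, or it has lost weight more than $7/8$ to $T\setminus S$ and to samples. Since $c\le1/8$ and $a\le|T\setminus S|$, the number of such parts is at most
\[
|T\cap S|+\tfrac87\bigl(c|T\setminus S|+b\bigr)
\le|T\cap S|+\tfrac17|T\setminus S|+\tfrac67(y+r+a)
\le|T|+\tfrac67(y+r).\qedhere
\]
\end{proof}

Taking $T$ to be the set of singles gives
\begin{equation}\label{eq:total}
w(R)\le N+a\le K+a.
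\end{equation}

\subsubsection{Typical runs}

We now set aside several unlikely events. Each of the next three lemmas concerns all targets together, each with her own weights.

For a sampler $\sigma$, let $V_\sigma$ be its scale and $G_\sigma$ its ground set when it is opened. All its later ground sets are subsets of $G_\sigma$. Its \emph{outliers} for a target are the $\eta M$ indices with the largest values of $w'(B_{V_\sigma,\beta}\cap G_\sigma)$. Define $X_{\sigma,\beta}$ to be this value for non-outliers, and zero for outliers.

\begin{lemma}[Catalogs]\label{lem:catalog}
With probability at least $1-2\eps^2$, the following hold for every target.
\begin{itemize}
\item[(a)] If $V\in[n]$ and at least $V/16$ small parts have weight at least $1/16$ in a set $G$, then $u(B_{V,\beta}\cap G)\ge c$ for at least $3M/4$ indices $\beta$.
\item[(b)] For every sampler $\sigma$ and $\lambda\ge0$, we have $\frac1M\sum_\beta e^{\lambda X_{\sigma,\beta}}\le\exp(2\rho e^\lambda w(G_\sigma)/V_\sigma)$.
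\item[(c)] No outlier is ever drawn.
\end{itemize}
\end{lemma}

\begin{proof}
Apply the DKW inequality to the values $u(B_{V,\beta}\cap G)$ and $w'(B_{V,\beta}\cap G)$, for every target, scale $V$ and set $G\subseteq[m]$. All these empirical distribution functions are within $\eta$ of the true ones, except with probability at most $4n^22^me^{-2M\eta^2}\le\eps^2$. Assume that this holds.

For (a), the goods of a small part have weight below $c$. So each part in question contains, within $G$, at least $\lfloor1/(48c)\rfloor\ge1/(50c)$ disjoint sets with weight in $[2c,3c)$. This gives $J\ge V/(800c)$ disjoint sets of value at least $2c$, and $\rho/V\ge3/J$. By Lemma~\ref{lem:random}, the fraction of indices with value at least $c$ is at least $0.9-\eta\ge3/4$.

For (b), let $B$ contain each good independently with probability $\rho/V_\sigma$. Since we zeroed the top $\eta M$ values, the fraction of indices with $X_{\sigma,\beta}>z$ is at most $\Pr[w'(B\cap G_\sigma)>z]$, for every $z\ge0$. This stochastic domination, together with \eqref{eq:mgf} and $w'\le2w$, gives (b).

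For (c), there are at most $nD(n)$ draws. Each is an outlier for some target with conditional probability at most $2n\eta$. The total is at most $\eps^2$.
\end{proof}

The next lemma is the purpose of the audits. Its first two parts say that a target with little slack has almost all of her remaining weight marked by the end of the phase.

\begin{lemma}[Audits]\label{lem:audit}
With probability at least $1-\eps^2$, the following hold for every long phase and every target who arrives during or after it.
\begin{itemize}
\item[(a)] At the start and end of each round of the phase, if $a\le\kappa^2$ then $w(R\setminus Z)\le U+5\kappa^4$.
\item[(b)] If the phase is followed by another and ends with $r<\kappa$, then it ends with $U<\kappa^4$.
\item[(c)] If the target is audited in this phase while $|S\cap(R\setminus Z)|\ge\kappa^4/4$, then she is offered a good of $S$ as a single.
\end{itemize}
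\end{lemma}

\begin{proof}
Fix the phase and put $q=\kappa^{-2}$. In an audit, reveal the draws first. Then examine, best first, the goods of $R\setminus Z$ that the agent ranks above all draws. For each one, reveal the coin that decides whether it is offered, and stop at the first success. The goods marked in the audit are the examined goods, for as long as $U\ge\kappa^4$. Whether a good is marked is therefore decided before its coin is revealed. So each good marked in an audit is taken in that audit with conditional probability exactly $q$.

(a) Fix the target. Let $Y$ count the goods outside $S$ marked in the audits of this phase so far. Let $H\le a$ count those whose coin succeeded. Since $e^{q/2}(1-q+q/e)\le1$, the process $\exp(qY/2-H)$ is a supermartingale. By Ville's inequality, $Y\le2\kappa^2(H+\kappa^2)$ at all times, except with probability $e^{-\kappa^2}$.

Every good of $T_Z$ was either taken as a single or marked in an audit of this phase. So if $a\le\kappa^2$, then $|T_Z\setminus S|\le a+Y\le5\kappa^4$. Now apply Lemma~\ref{lem:parts} with $T=T_Z$, noting that $R\setminus T_Z=R\setminus Z$.

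(b) Take the audit coins of the phase from an i.i.d.\ sequence. Its first $\lceil K/2\rceil$ terms contain at least $\kappa^4/4$ successes, except with probability $e^{-\kappa^4/16}$. Likewise, take the coins of the goods marked in audits from an i.i.d.\ sequence. Its first $K$ terms contain at most $4\kappa^3$ successes, except with probability $e^{-2\kappa^3/3}$.

Assume both bounds, and suppose the phase ends with $r<\kappa$ and $U\ge\kappa^4$. Then all its rounds were active, so by (I1) at least $\kappa^4/4$ were audits. Fewer than $\kappa$ of these ended with a sample. Each of the others marked a good whose coin succeeded. At most $K$ goods are marked, so $\kappa^4/4-\kappa\le4\kappa^3$. This is false for $\kappa\ge10^4$.

(c) For each target, the failure probability is at most $(1-q)^{\kappa^4/4}\le e^{-\kappa^2/4}$.

By (I1), we need a union bound over only the last $K$ agents. The failure probability for the phase is at most $4Ke^{-\kappa^2/4}\le1/K$. Summing over long phases gives at most $2\eps^5\le\eps^2$.
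\end{proof}

Call the round of a target $j$ \emph{critical} if two conditions hold. First, no offered single has $v_j$-value at least $c$. Second, at least $3M/4$ indices of the sampler in use have $v_j$-value at least $c$ on the current ground set.

\begin{lemma}[Draws]\label{lem:draws}
With probability at least $1-\eps^2$, the agent in every critical round receives value at least $c$.
\end{lemma}

\begin{proof}
This time, reveal the draws of each round last. Whether a round is critical is then known before its draws. In a critical round, at least half of the lower half has value at least $c$, so all draws miss with probability at most $2^{-D(r)}$. If some draw does not miss, the agent takes a sample of value at least $c$, and $r$ increases.

The first critical round that fails is therefore the first critical round with its value of $r$. The probability that there is such a failure is at most $\sum_{r\ge0}2^{-D(r)}\le\eps^2\sum_{r\ge0}(r+2)^{-2}\le\eps^2$.
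\end{proof}

Call a run \emph{typical} if the conclusions of Lemmas~\ref{lem:catalog}, \ref{lem:audit} and~\ref{lem:draws} hold. A run is typical with probability at least $1-4\eps^2$.

\subsubsection{Small damage implies a valuable allocation}

From now on, $r,a,b,b'$ denote the values when agent $j$ arrives, and $h=n-j+1$.

\begin{lemma}\label{lem:safe}
Suppose the run is typical and $b\le\frac34(y+r+a)$. Suppose also that $y\le h$, and that $y\le\kappa$ if round $j$ is an audit. Then $v_j(A_j)\ge c$.
\end{lemma}

\begin{proof}
If a good of $S$ is offered as a single, we are done. Assume that none is. Let $V$ and $G$ be the scale and ground set of the sampler in use. We claim that at least $V/16$ small parts have weight at least $1/16$ in $G$.

\emph{Round $j$ is not an audit.} Apply Lemma~\ref{lem:parts} with $T$ the set of singles. Since $y+r\le N$, at least $N/7\ge K/14$ parts have weight at least $1/8$ in $R$. They are all small, because every good of $R$ is offered. By (I2), the set $E$ carries weight at most $3cK$ in small parts. So at most $48cK$ of them lose more than $1/16$ to $E$. This leaves at least $K/14-48cK\ge K/16=V/16$ parts.

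\emph{Round $j$ is an audit.} Apply Lemma~\ref{lem:parts} with $T=T_Z$, using (I3). At least $U-2\kappa\ge U/2$ parts have weight at least $1/8$ in $G=R\setminus Z$. By Lemma~\ref{lem:audit}(c), fewer than $\kappa^4/4\le U/4$ of them are large. So at least $U/4\ge V/16$ are small.

This proves the claim. By Lemma~\ref{lem:catalog}(a) and $v_j\ge u$, either some offered single has $v_j$-value at least $c$, or the round is critical. In both cases the agent receives value at least $c$.
\end{proof}

\subsubsection{An exponential-moment bound for the damage}

\begin{lemma}[Damage versus slack]\label{lem:damage}
There is an absolute constant $C_0$ with the following property. Let $\lambda>0$ satisfy $\omega:=2\rho e^\lambda\le1$. Then for every real $z$,
\[
\Pr\Bigl[\text{the run is typical and }\ \lambda b'>z+C_0\bigl(1+r+a+\omega\Lambda^2\bigr)\Bigr]\le e^{-z}.
\]
\end{lemma}

\begin{proof}
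For each sampler put $\nu_\sigma=\omega\,w(G_\sigma)/V_\sigma$. Let $\phi_\sigma=1$ for a regular sampler, and $\phi_\sigma=1/\kappa$ for an audit sampler. Write $x=1+r+a$. All implicit constants below are absolute.

\emph{Step 1: a supermartingale.}
Let $\xi_i=\lambda X_{\sigma,\beta}-2-\nu_\sigma$ if agent $i$ takes index $\beta$ from sampler $\sigma$, and let $\xi_i=0$ if she takes a single. Condition on the catalogs, the earlier rounds and her report. Let $p_i(\sigma,\beta)$ be the conditional probability that she takes $\beta$ from $\sigma$. The conditional expectation of $e^{\xi_i}$ is $1+\gamma_i\le e^{\gamma_i}$, where
\[
\gamma_i=\sum_{\sigma,\beta}p_i(\sigma,\beta)\bigl(e^{\lambda X_{\sigma,\beta}-2-\nu_\sigma}-1\bigr).
\]
Hence $\E\exp\bigl(\sum_{i<j}(\xi_i-\gamma_i)\bigr)\le1$. Except with probability $e^{-z}$, we therefore have $\sum_{i<j}\xi_i\le z+\sum_{i<j}\gamma_i$. Assume this, and assume that the run is typical. The rest of the proof is deterministic.

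The load of $\beta$ in $\sigma$ is exactly $\sum_{i<j}p_i(\sigma,\beta)$. By Lemma~\ref{lem:catalog}(b), we can bound $\sum_{i<j}\gamma_i$ by applying Lemma~\ref{lem:balance} to each sampler. No outlier was drawn, so the values $X_{\sigma,\beta}$ of the accepted samples add up to at least $b'$. We obtain
\begin{equation}\label{eq:charge}
\lambda b'\le z+2r+\Gamma_1+D(r)\,\Gamma_2,
\end{equation}
where
\[
\Gamma_1=\sum_{\text{accepted samples}}\nu_\sigma,
\qquad
\Gamma_2=\sum_{\sigma\text{ opened before round }j}\phi_\sigma\min\{1,\nu_\sigma\}.
\]
In bounding these sums we use the fact that $r$ and $a$ never decrease.

\emph{Step 2: $\Gamma_1=O(x)$.}
By \eqref{eq:total}, the regular sampler of a phase satisfies
\begin{equation}\label{eq:regular}
\nu_\sigma\le\omega(1+a/K).
\end{equation}
Every phase so far has $K\ge h+r>r$, by (I1). So regular samples contribute at most $r+a$.

Consider an audit sampler in a phase with $\kappa^2\ge x$. When it was opened, Lemma~\ref{lem:audit}(a) gave $w(G_\sigma)\le U+5\kappa^4\le6U\le12V_\sigma$. Samples from such samplers contribute at most $12r$.

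Consider an audit sampler in a phase with $\kappa^2<x$. Here $w(G_\sigma)\le2\kappa^5+x$ by \eqref{eq:total}, and $V_\sigma\ge\kappa^4/2$. Thus $\nu_\sigma\le4\kappa+2x/\kappa^4$. Audits stop once $\kappa$ samples have been taken, so this phase contributes at most $4\kappa^2+2x/\kappa^3$. Summing over phases with $\kappa^2<x$ gives $O(x)$.

\emph{Step 3: $D(r)\Gamma_2=O(x+\omega\Lambda^2)$.}
A long phase opens at most $1+\log_2K$ audit samplers, and other phases open none. So audit samplers contribute at most $\sum_{\text{long phases}}(1+\log_2K)/\kappa=O(\eps\Lambda)$ to $\Gamma_2$.

Next consider a regular sampler whose \emph{previous} phase has parameter $\bar\kappa\ge\max\{x,1/\eps\}$. That phase was long, and it ended with slack less than $\bar\kappa$. Parts (a) and (b) of Lemma~\ref{lem:audit} give $w(G_\sigma)\le6\bar\kappa^4$, because $G_\sigma$ excludes the goods marked in that phase. Since $V_\sigma\ge\bar\kappa^5/3$, we get $\nu_\sigma\le18/\bar\kappa$. These samplers contribute $O(\eps)$ in total, however many of them there are.

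The remaining regular samplers belong to the first phase, or have $\bar\kappa<\max\{x,1/\eps\}$. There are $O(\Lambda+\log x)$ of them. By \eqref{eq:regular}, each satisfies $\min\{1,\nu_\sigma\}\le\omega+\sqrt{\omega x/K}$. Altogether,
\[
\Gamma_2=O\bigl(\eps\Lambda+\omega(\Lambda+\log x)+\sqrt{\omega x}\bigr).
\]
Now multiply by $D(r)=O(\Lambda+\log x)$. Using $\eps\Lambda^2=O(1)$, $\omega\le1$ and $\Lambda\sqrt{\omega x}\le x+\omega\Lambda^2$, we get $D(r)\Gamma_2=O(x+\omega\Lambda^2)$.

Substituting both bounds into \eqref{eq:charge} proves the lemma.
\end{proof}

\subsection{The total failure probability (Proof of Theorem~\ref{thm:main})}

\begin{proof}
Let $\eps=c$ and $C_1=2C_0+2$. Choose $\lambda$ so that $\omega=\Lambda^{-2}$, that is,
\[
e^{-\lambda}=4800\,c\ln^2(1/c).
\]
Take $c_0\le10^{-4}$ small enough that $\lambda\ge2C_1$ for all $c\le c_0$. For a target $j$, with $h=n-j+1$, set
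\[
y=1+\ln h,\qquad s=y+r+a,\qquad z=2\lambda-8C_1+2\ln h.
\]
By Lemma~\ref{lem:damage}, outside an event of probability at most $e^{-z}$, a typical run satisfies
\begin{equation}\label{eq:final}
\lambda b'\le z+2C_0s<2\lambda+C_1(s-8).
\end{equation}

We claim that \eqref{eq:final} implies $b\le3s/4$. Suppose that $b>3s/4$. Then some sample was taken, so $s\ge2$ and $b>3/2$. By \eqref{eq:double} we have $b'\ge2$, and \eqref{eq:final} forces $s>8$. But then $b'-2\ge3s/4-s/4=s/2$, and \eqref{eq:final} gives $\lambda s/2<C_1s$. This contradicts $\lambda\ge2C_1$.

We have $y\le h$. If round $j$ is an audit, then $y\le1+\ln K\le\kappa$. So Lemma~\ref{lem:safe} gives $v_j(A_j)\ge c$. Distinct targets have distinct values of $h$, so the probability that some target fails is at most
\[
4c^2+e^{8C_1}e^{-2\lambda}\sum_{h\ge1}h^{-2}=O\bigl(c^2\ln^4(1/c)\bigr).\qedhere
\]
\end{proof}

\section{Additional Properties of Audit-and-Sample}\label{sec:add}

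Chawla et al.\ observed that giving up a few agents makes their failure probability polynomially small. The same is possible truthfully.

\begin{proposition}\label{prop:whp}
Let $c\le c_0$ and $\eps=c/n$. With probability at least $1-1/n$, Algorithm~\ref{alg} gives $c$-MMS to all truthful submodular agents among the first $n-\lceil\ln^2(n/c)\rceil$.
\end{proposition}

\begin{proof}
Take these agents as the targets. Apply Lemma~\ref{lem:damage} with $\omega=1$ and $z=2\Lambda$. This $\lambda$ is larger than the one in the previous proof, so $\lambda\ge2C_1$. Except with probability $(n+4)\eps^2\le1/n$, the run is typical and every target satisfies
\[
\lambda b\le2\Lambda+C_0(1+r+a+\Lambda^2)\le C_1(\Lambda^2+r+a).
\]
Now use Lemma~\ref{lem:safe} with $y=\Lambda^2$. Every target has $h\ge y$, and every long phase has $\kappa\ge1/\eps\ge y$.
\end{proof}

The \emph{$1$-out-of-$d$ share} is defined like the MMS, with $d$ parts in place of $n$.

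\begin{corollary}
For $n\ge2$ submodular agents, each of the following is achieved by a universally truthful online mechanism.
\begin{itemize}
\item[(i)] Each individual agent receives $c_0$-MMS with probability $1-O(\log^2n/n)$.
\item[(ii)] For some $d=n+O(\log^2n)$, all agents simultaneously receive a $c_0$ fraction of their $1$-out-of-$d$ share with probability at least $1-1/n$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i) we may assume that $n$ is large. Choose $\lceil\ln^2(n/c_0)\rceil$ agents uniformly in advance and give them nothing. Treat the others as the first arrivals in Proposition~\ref{prop:whp}. For (ii), apply the proposition with $d$ in place of $n$, where $d-\lceil\ln^2(d/c_0)\rceil\ge n$, and stop after $n$ rounds.
\end{proof}

\section{XOS Valuations: The Truthful Online Ratio Is $\Theta(1/n)$}\label{sec:xos}

Without truthfulness, XOS agents can be given $\Omega(1/\log n)$-MMS online with constant probability \cite{CHKMS26}. An XOS agent may need a large share of one of her MMS bundles. We show that a menu which serves such an agent also lets an additive agent take a large share of a small random set.

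\begin{theorem}\label{thm:xos}
\leavevmode
\begin{itemize}
\item[(i)] For XOS valuations and $\eps=c\le c_0$, Algorithm~\ref{alg} is $(c/n,\,1-Cc^2\ln^4(1/c))$-competitive.
\item[(ii)] Let $k\ge1$ be an integer and $64k^2/n\le\alpha\le1$. For a suitable $m=\operatorname{poly}(n)$, no universally truthful online mechanism for binary XOS valuations is $(\alpha,\pi)$-competitive with $\pi>(3/4)^k$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $P_1,\dots,P_n$ be an MMS partition for $v$. For each $t$, choose an additive $f_t\le v$ with $f_t(P_t)=v(P_t)$. The additive valuation $u=\frac1n\sum_tf_t$ satisfies $u\le v$ and $\MMS(u)\ge\MMS(v)/n$. Apply Theorem~\ref{thm:main}.

(ii) It suffices to give a distribution over instances on which every deterministic truthful online mechanism succeeds with probability at most $(3/4)^k$.

Let $s=\lceil64n/\alpha^2\rceil$. The goods form $k$ blocks $G_1,\dots,G_k$, each of size $ns$. Choose integers $d_1,\dots,d_k\ge n/(2k)$ with sum $n$, and let $S_i$ be a uniform $d_i$-subset of $G_i$. Each agent $i\le k$ has one of two types, each with probability $1/2$.
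\begin{itemize}
\item \emph{Partition type:} $v_i(A)=\max_t|A\cap P_t|$, for a uniform partition of $G_i$ into $n$ sets $P_t$ of size $s$. Her MMS is $s$.
\item \emph{Additive type:} $v_i(A)=|A\cap S_i|$.
\end{itemize}
All these choices are independent. The other $n-k\ge1$ agents have valuation $|A\cap\bigcup_iS_i|$ and MMS one.

Each of the last $n-k$ agents needs a good of $\bigcup_iS_i$. So in a successful run, the first $k$ agents take at most $k$ such goods. Say that round $i\le k$ \emph{passes} if the agent has partition type and receives value at least $\alpha s$, or has additive type and receives value at most $k$. Success requires all $k$ rounds to pass. We show that each passes with probability at most $3/4$, given the earlier valuations.

The earlier valuations fix the menu $\mathcal M$ of agent $i$. Define $g(P)=\max_{A\in\mathcal M}|A\cap P|$, and let $P$ be a uniform $s$-subset of $G_i$. Exchanging one element of $P$ changes $g$ by at most one. Revealing the elements one at a time therefore gives a martingale with differences bounded by one, so $\operatorname{Var}g(P)\le s$.

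Suppose first that $\E g(P)\le\alpha s/2$. By Chebyshev's inequality and a union bound over her $n$ parts, a partition type passes with probability at most $4n/(\alpha^2s)\le1/16$.

Suppose instead that $\E g(P)>\alpha s/2$. Then $\Pr[g(P)<\alpha s/4]\le16/(\alpha^2s)\le1/4$. Generate $S_i$ as a uniform $d_i$-subset of $P$. Given $P$ and a bundle $A\in\mathcal M$ with $|A\cap P|\ge\alpha s/4$, the variable $|A\cap S_i|$ is hypergeometric. It has mean $\mu\ge\alpha d_i/4\ge8k$ and variance at most $\mu$. So it is at most $k$ with probability at most $\mu/(\mu-k)^2\le8/49<1/4$. By truthfulness, an additive type receives value $g(S_i)\ge|A\cap S_i|$. She therefore passes with probability at most $1/2$.

In either case the round passes with probability at most $3/4$.
\end{proof}

\section{Efficient Implementation}\label{sec:eff}

Take $c$ and $\eps$ to be reciprocals of integers. The catalog size $M$ is polynomial in $n$, $m$ and $1/\eps$. At most two samplers are current in any round, so the mechanism needs only the agent's ranking of at most $m+2M$ options. This takes that many value queries, or polynomially many comparisons. The MMS values, partitions and weights appear only in the analysis.

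The load updates can be computed exactly. Suppose $\beta$ is the agent's $t$-th best index in the lower half. It is her best draw with probability
\[
\Bigl(1-\frac{2(t-1)}M\Bigr)^{D(r)}-\Bigl(1-\frac{2t}M\Bigr)^{D(r)}.
\]
For the regular sampler, multiply this by the probability that the round is not an audit if she ranks $\beta$ above every single in $R$, and by zero otherwise. For the audit sampler in an active round, multiply it by $\kappa^{-1}(1-\kappa^{-2})^g$, where $g$ is the number of goods in $R\setminus Z$ that she ranks above $\beta$. All other increments are zero. Algorithm~\ref{alg} therefore runs in time polynomial in $n$, $m$ and $1/\eps$.

\section{Related Work}\label{sec:rel}

\noindent\textit{Online MMS with agent arrivals.}
Kulkarni, Mehta and Shahkar \cite{KMS25} studied this problem when the possible valuations are known in advance. The closest work to ours is that of Chawla et al.\ \cite{CHKMS26}. From it we take the model, the choice between a single and a sample, the sampling rate proportional to $1/N$, and the use of an exponential supermartingale over supporting prices. Theorem~\ref{thm:log} sharpens their $c^2/5$ lower bound for truthful mechanisms. Their sampling rule is built from the current agent's valuation, which a menu cannot use. The balanced samplers and audits take its place. Li, Wang and Wu \cite{LWW26} study chores, and for additive goods they obtain $c$-MMS with probability $1-85c^2$ for $c\le1/15$, without incentive constraints.

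\medskip
\noindent\textit{Truthful MMS allocation.}
Amanatidis, Birmpas and Markakis \cite{ABM16} began the study of truthful MMS mechanisms, and \cite{ABCM17} settled the deterministic case of two additive agents when all goods are allocated. Babaioff, Ezra and Feige \cite{BEF22} noted that such bounds extend to universally truthful mechanisms that must always be fair, and asked about truthfulness in expectation. For additive valuations, the guarantee under that notion rose from $1/n$ \cite{BT25} to $\Omega(1/\log n)$ \cite{BFM26} and then to $1/6$ \cite{MTW26}. These results are incomparable with ours. They are fair in every realization, while our mechanism has the stronger incentive guarantee, works online, and handles submodular valuations. Positive results with dominant strategies are also known for dichotomous valuations \cite{BEF21} and for randomly drawn valuations \cite{ABM16,HPZ26}.

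\medskip
\noindent\textit{Learning menus from reports.}
Using some agents' reports to set the prices faced by others is a standard route to universally truthful combinatorial auctions \cite{DNS06,AS19}. Those mechanisms use payments and a random split of the agents, and they may leave the sampled agents with nothing. Here the order is adversarial, and every audited agent must still receive her share. Our preference for lightly loaded entries is in the spirit of the balance rule for online matching \cite{KP00}.

\section{AI Disclosure}
This paper, including its proofs, was produced by an AI system. It has not been independently refereed.

\end{document}
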